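# ON THE SMOOTHNESS NEEDED BY THE LAGRANGE-NEWTON-SQP METHOD FOR SEMILINEAR PARABOLIC CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic convergence of the Lagrange-Newton-SQP method is known for nonlinearities of class $C^{2,1}$. We show that up to two derivatives can be given up if the reference state is nondegenerate. We consider distributed control of a semilinear heat equation with box constraints, a Tikhonov term and otherwise regular data, and assume second order coercivity off the strongly active set. Local quadratic convergence is proved for nonlinearities of class $C^{1,1}$ under an integrability condition on the reciprocal gradient of the state, which permits nondegenerate critical points. It is also proved for merely Lipschitz nonlinearities, provided that the spatial gradient of the state does not vanish at the nonsmooth values. Without a condition on the state, the order can be exactly $1+\alpha$ for a nonlinearity of class $C^{2,\alpha}$.

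**Key words.** optimal control, nonsmooth semilinear parabolic equation, sequential quadratic programming, Lagrange-Newton method, quadratic convergence

**AMS subject classifications.** 49M15, 49K20, 35K58, 65K10

## 1. Introduction.

Tröltzsch [18] proved local quadratic convergence of the Lagrange-Newton-SQP method for the optimal control of semilinear parabolic equations. His nonlinearities have Lipschitz continuous second derivatives. He points out that the equation of state can do without this assumption, which is made for the sake of the Newton method. We ask whether the Newton method really needs it.

In finite dimensions it does. Hölder continuous second derivatives give only the order $1+\alpha$ in general, and Kummer [14] constructed a Lipschitz equation in one unknown on which Newton's method cycles. For a partial differential equation the answer is different. We consider
$$y_t-\Delta y+d(y)=v+s$$
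with Neumann boundary conditions, bounds on the control $v$ and a Tikhonov term in the objective. The reference solution, with state $\bar y$, is assumed to satisfy the second order condition of [18]. Let $K\subset\mathbb R$ be a closed set outside of which $d$ is of class $C^{2,1}$. Theorem 6.3 establishes local quadratic convergence in each of two cases.

1. The function $d$ is of class $C^{1,1}$, and the reciprocal of a space-time gradient of $\bar y$ lies in $L^\gamma$ near $\bar y^{-1}(K)$, where $\gamma>N/2+1$ and $N$ is the space dimension. Nondegenerate critical points are permitted, and $K$ may be all of $\mathbb R$.
2. The function $d$ is only locally Lipschitz, and $\nabla_x\bar y\ne0$ on $\bar y^{-1}(K)$.

The convergence is q-quadratic in a norm specified below and r-quadratic in the maximum norm. The second case covers $\max(y,0)$ and $|y|^\alpha y$ for all $\alpha>0$. It also covers nonlinearities whose derivative has unbounded variation on every subinterval of $K$. No semismoothness is assumed. The subproblems are those of [18], with $d''$ read as a distribution where necessary.

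The first case rests on averaging. A nondegenerate state runs through the values of $d$, so the Newton remainder is of second order after one integration by parts. The second case also uses a cancellation. The leading part of the linearization error in the adjoint equation is a derivative of the linearization error in the equation of state. We remove it by subtracting a derivative of the state error from the adjoint error. This substitution is modelled on the "good unknown" of Alinhac [1].

The convergence theory of SQP methods builds on Josephy [13] and Alt [2]. The treatment of strongly active sets is due to Dontchev, Hager, Poore and Yang [11]. The results of [18] were extended to quasilinear equations by Hoppe and Neitzel [12], and to no-gap conditions with strict complementarity by Casas and Mateos [6], [7]. All of these papers work with Lipschitz continuous second derivatives.

For nonsmooth semilinear equations, optimality conditions were derived by Meyer and Susu [16], Christof, Clason, Meyer and Walther [8], Betz [5] and Nhu [17]. Integrals over level sets of the state occur in the second order conditions of Clason, Nhu and Rösch [10]. Semismooth Newton methods [19], applied to nonsmooth equations in [8], [9], aim at superlinear convergence and use a piecewise smooth structure. Closest to our approach is the paper of D. and G. Wachsmuth [20]. They show that the signum function is continuously differentiable, with values in a negative Sobolev space, at functions with a regular zero set. From this they obtain superlinear convergence for bang-bang problems. We do not know of an earlier quadratic convergence theorem for the SQP method in either of the two cases above.

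Our class of problems is narrower than that of [18] in other respects. There is no boundary control, the control enters the equation linearly, and $d$ does not depend on $(x,t)$. Discretization is not considered.

Section 2 collects linear estimates, and section 3 introduces the problem and the method. The linearization error is estimated in sections 4 and 5. Convergence is proved in section 6. Section 7 shows that some condition on the state is necessary.

## 2. The equation of state.

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain with boundary $\Gamma$ and outward normal $\nu$. Put $Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$, $L=\partial_t-\Delta$ and $L^*=-\partial_t-\Delta$. The symbols $\nabla$ and $\operatorname{div}$ refer to $x$. Integrals without a domain are taken over $Q$, and $\|\cdot\|_m$ is the norm of $L^m(Q)$. The equation of state is
$$Ly+d(y)=v+s\ \text{ in }Q,\qquad \partial_\nu y=0\ \text{ on }\Sigma,\qquad y(0)=y_0. \tag{2.1}$$

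**(A1)** $\Gamma$ is of class $C^\infty$, $y_0\in C^3(\overline\Omega)$, $\partial_\nu y_0=0$, and $s$ is Lipschitz on $\overline Q$.

**(A2)** $d:\mathbb R\to\mathbb R$ is locally Lipschitz, and $d'$ is bounded below. Outside a closed set $K\subset\mathbb R$, $d$ is locally of class $C^{2,1}$.

The derivative of a locally Lipschitz function $\Phi$ is represented by any locally bounded Borel function that equals $\Phi'$ where this exists. The chain rule $\partial\Phi(y)=\Phi'(y)\,\partial y$ then holds a.e. for bounded Sobolev functions $y$.

We use the spaces
$$Y_m=\{z\in W^{2,1}_m(Q)\mid \partial_\nu z=0,\ z(0)=0\}.$$
Recall that $W^{2,1}_m(Q)$ embeds into $L^k(Q)$ if $1/m-1/k<2/(N+2)$, and into $C(\overline Q)$ if $m>N/2+1$. For $m>N+2$, the spatial gradients of its elements are continuous as well.

Put $\mathcal A(g,\psi)=\int(g\psi_t+\nabla g\cdot\nabla\psi)$. We say that $g\in L^2(0,T;H^1(\Omega))$ solves
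$$L^*g+ag=\ell,\qquad g(T)=g_T, \tag{2.2}$$
if $\mathcal A(g,\psi)+\int ag\psi=\langle\ell,\psi\rangle+\int_\Omega g_T\psi(T)$ for all $\psi\in C^\infty(\overline Q)$ with $\psi(0)=0$. Our right hand sides have the form
$$\langle\ell,\psi\rangle=\int F\cdot\nabla\psi+(F_0+F_1)\psi .$$
For $q>N+2$, let $\|\ell\|_{Z_*}$ be the infimum of
$$\|F\|_q+\|F_0\|_{q/2}+\|F_1\|_{L^1(0,T;L^q(\Omega))}$$
over all such representations. Let $\|\ell\|_Z$ be the same infimum restricted to $F_1=0$. We also set
$$\|g\|_*=\|g\|_q+\|\nabla g\|_{L^1(0,T;L^q(\Omega))}.$$

The following facts from linear theory are classical [3], [4], [15]. They hold for both directions of time.

**THEOREM 2.1.** *Let $a\in L^\infty(Q)$, $1<m<\infty$ and $q>N+2$. The constants below depend on $a$ only through a bound for $\|a\|_\infty$.*

*(i) The operator $L+a:Y_m\to L^m(Q)$ is bijective, and $\|z\|_{Y_m}\le c\|Lz+az\|_m$. If $z\in Y_m$ and $Lz\in L^m(0,T;W^{1,m}(\Omega))$, then $\nabla z\in W^{2,1}_m(Q)$.*

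*(ii) For $g_T=0$, the solution of (2.2) satisfies $\|g\|_\infty+\|\nabla g\|_q\le c\|\ell\|_Z$.*

*(iii) The Neumann heat semigroup is contractive on $L^m(\Omega)$, and $\|\nabla e^{t\Delta}\|_{L^m\to L^m}\le ct^{-1/2}$ for $0<t\le T$.*

We need a variant of (ii) for rough terminal values.

**LEMMA 2.2.** *Let $q>N+2$ and $\beta\in\mathbb R$, and let $U\in C^1(\overline\Omega)^N$ be tangential on $\Gamma$. If $g_T=\beta z-U\cdot\nabla z$ with $z\in W^{1,q}(\Omega)$, then the solution of (2.2) satisfies*
$$\|g\|_*\le c\,(\|\ell\|_{Z_*}+\|z\|_{W^{1-1/q,q}(\Omega)}).$$

*Proof.* The map $z\mapsto e^{t\Delta}g_T$ is uniformly bounded from $W^{1,q}(\Omega)$ to $L^q(\Omega)$. By duality, an integration by parts and Theorem 2.1(iii), its norm on $L^q(\Omega)$ is at most $ct^{-1/2}$. Real interpolation gives
$$\|e^{t\Delta}g_T\|_{L^q(\Omega)}\le ct^{-1/(2q)}\|z\|_{W^{1-1/q,q}(\Omega)}.$$
The gradient obeys the same bound with an additional factor $t^{-1/2}$. Hence Duhamel's formula and Young's inequality yield the assertion for the solution $g_1$ of $L^*g_1=F_1$, $g_1(T)=g_T$. Theorem 2.1(ii) applies to $g-g_1$, with data $F$ and $F_0-ag_1$. □

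## 3. Optimal control problem and SQP method.

Problem **(P)** is to minimize
$$J(y,v)=\frac\beta2\int_\Omega(y(T)-y_\Omega)^2+\int\Big(f(x,t,y)+\frac\lambda2v^2\Big)$$
subject to (2.1) and $v\in V_{ad}=\{v\in L^\infty(Q)\mid v_a\le v\le v_b\}$.

**(A3)** The numbers $\lambda>0$, $\beta\ge0$ and $v_a<v_b$ are given, and $y_\Omega\in C^2(\overline\Omega)$ satisfies $\partial_\nu y_\Omega=0$. The function $f$ is measurable in $(x,t)$ and twice differentiable in $y$. For $y$ in bounded sets, $f$, $f_y$, $f_{yy}$ are bounded and $f_{yy}$ is Lipschitz in $y$, uniformly in $(x,t)$.

We fix a *reference solution*. It consists of a control $\bar v$, its bounded state $\bar y$ and an adjoint state $\bar p$ such that
$$L^*\bar p+d'(\bar y)\bar p=f_y(\bar y),\qquad \bar p(T)=\beta(\bar y(T)-y_\Omega),\qquad \bar v=\operatorname{Proj}_{[v_a,v_b]}(-\bar p/\lambda). \tag{3.1}$$

**LEMMA 3.1.** *The functions $\bar y$, $\bar p$, $\nabla\bar y$ and $t\bar y_t$ belong to $W^{2,1}_m(Q)$ for all $m<\infty$.*

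*Proof.* Apply Theorem 2.1(i) to $\bar y-y_0$ and then to $\bar p-\beta(\bar y-y_\Omega)$. It follows that $F=\bar v+s-d(\bar y)$ lies in $W^{1,m}(Q)$. The second part of Theorem 2.1(i) gives the claim for $\nabla\bar y$.

For $1/2<\kappa<1$, the function $y^\kappa(t)=\bar y(\kappa t)$ solves $Ly^\kappa=F(\kappa t)+(\kappa-1)\bar y_t(\kappa t)$. Therefore the quotients $(\bar y-y^\kappa)/(1-\kappa)$ are bounded in $Y_m$. Their limit as $\kappa\to1$ is $t\bar y_t$. □

Let $D=(t(T-t)\partial_t,\nabla)$. We assume one of the following *nondegeneracy conditions* and choose the exponent $q$ accordingly.

**(N1)** $d'$ is locally Lipschitz, and $1/|D\bar y|\in L^\gamma(G_0)$ for some $\gamma>N/2+1$ and some relatively open set $G_0\subset\overline Q$ containing $\bar y^{-1}(K)$. We fix $q$ with $N/2+1<q<\gamma$.

**(N2)** $\nabla\bar y\ne0$ on $\bar y^{-1}(K)\subset\overline Q$. We put $G_0=\{\nabla\bar y\neq0\}$ and fix $q>N+2$.

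**Remark:** Suppose that $D\bar y$ has finitely many zeros in $\overline Q$ and grows at least linearly with the distance from them. Then $1/|D\bar y|\in L^\gamma(Q)$ for all $\gamma<N+1$, so (N1) holds for every $d$ of class $C^{1,1}$. Condition (N2) is more restrictive for the state. In particular, the spatial extrema of $\bar y(\cdot,t)$ must avoid $K$.

We now separate the rough part of $d$. The compact set $\bar y(\overline Q\setminus G_0)$ does not meet $K$. Choose $\zeta\in C_c^\infty(\mathbb R)$ with support disjoint from this set and equal to $1$ near $K\cap\bar y(\overline Q)$. Put
$$d_1=\zeta d,\qquad d_0=(1-\zeta)d.$$
Then $d_0$ is of class $C^{2,1}$ near the range of $\bar y$. Choose a relatively open set $G$ with $\bar y^{-1}(\operatorname{supp}\zeta)\subset G\subset\overline G\subset G_0$. Choose also a smooth function $\eta\ge0$, supported in $G_0$ and equal to $1$ on $G$.

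Under (N2), the field $\nabla\bar y$ is continuous and tangential on $\Sigma$. Approximating it, we find a smooth field $\xi$, tangential on $\Sigma$, with $\xi\cdot\nabla\bar y>0$ on $\operatorname{supp}\eta$. For $w=(y,p)$ near $\bar w=(\bar y,\bar p)$ define
$$X=\frac{\eta\,\xi}{\xi\cdot\nabla y},\qquad V=pX. \tag{3.2}$$
The fields $\bar X$ and $\bar V$ belonging to $\bar w$ lie in $W^{2,1}_m(Q)$ for all $m<\infty$, by Lemma 3.1. On $G$ we have $\bar X\cdot\nabla\bar y=1$ and $\bar V\cdot\nabla\bar y=\bar p$.

The errors $e=y-\bar y$ and $\pi=p-\bar p$ are measured in two norms. Under (N1),
$$\|(e,\pi)\|_W=\|e\|_{Y_q}+\|\pi\|_\infty,\qquad |(e,\pi)|_W=\|e\|_{Y_q}+\|\pi\|_q .$$
Under (N2),
$$\|(e,\pi)\|_W=\|e\|_{Y_q}+\|\pi\|_\infty+\|\nabla\pi\|_q,\qquad |(e,\pi)|_W=\|e\|_{W^{1,q}(Q)}+\|\pi-\bar V\cdot\nabla e\|_* .$$
Let $W$ be the space of pairs with $e\in Y_q$ and $\|(e,\pi)\|_W<\infty$. Thus all iterates, including the first, satisfy the initial and boundary conditions of (2.1). In both cases
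$$\|e\|_\infty+\|e\|_{W^{1,q}(Q)}+\|\pi\|_q\le c\,|(e,\pi)|_W\le c'\|(e,\pi)\|_W. \tag{3.3}$$

From now on $\|w-\bar w\|_W\le\varrho_1$, where $\varrho_1\le1$ is so small that three properties hold:

- The values of $y$ lie in a fixed compact interval on which $d_0$ is of class $C^{2,1}$.
- Outside $G$, the segment between $y(x,t)$ and $\bar y(x,t)$ misses $\operatorname{supp}\zeta$.
- Under (N2), $\xi\cdot\nabla y\ge c>0$ on $\operatorname{supp}\eta$.

Under (N1), $d''(y)p$ is a bounded function. Under (N2) we define it by
$$\langle d''(y)p,\phi\rangle=\int d_0''(y)\,p\,\phi-\int d_1'(y)\operatorname{div}(V\phi). \tag{3.4}$$
For smooth $d$, an integration by parts shows that (3.4) equals $\int d''(y)p\phi$. For general $d$, it is the limit of these integrals along mollifications of $d$, because $\nabla y\ne0$ on $G$. Hence (3.4) does not depend on $\zeta$, $\eta$ or $\xi$. By the coarea formula, it is still the ordinary integral when $d'$ is locally absolutely continuous and $\phi$, $\nabla\phi$ are bounded. For $d=\max(\cdot,0)$ it equals $\int_0^T\!\int_{\{y(t)=0\}}p\phi/|\nabla y|\,dS\,dt$.

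The second derivative of the Lagrange function with respect to the state is
$$B_w[z,z']=\beta\int_\Omega z(T)z'(T)+\int f_{yy}(y)zz'-\langle d''(y)p,zz'\rangle .$$
For $u\in L^2(Q)$, let $z_w(u)\in Y_2$ solve $Lz+d'(y)z=u$. Put $Q(\sigma)=\{|\lambda\bar v+\bar p|\ge\sigma\}$. As in [11], [18], we impose the condition

**(SSC)** There are $\delta,\sigma>0$ such that
$$\lambda\|u\|_2^2+B_{\bar w}[z_{\bar w}(u),z_{\bar w}(u)]\ge\delta\|u\|_2^2$$
for all $u\in L^2(Q)$ vanishing on $Q(\sigma)$.

**Remark:** These assumptions can be met for arbitrary $d$. Take smooth functions $\bar y$, $\bar p$ with zero normal derivatives and $\bar p(T)=0$, such that (N1) or (N2) holds. Let $\beta=0$ and $f=\frac\kappa2(y-y_Q)^2$, and determine $\bar v$, $s$, $y_0$, $y_Q$ from (2.1) and (3.1). For $z=z_{\bar w}(u)$ we have $|\langle d''(\bar y)\bar p,z^2\rangle|\le c\|z\|_2\|u\|_2$. So (SSC) holds for large $\kappa$.

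Given $w$ and a control $v$, let $y^+$ solve the linearized equation
$$Ly^++d(y)+d'(y)h=v+s,\qquad h:=y^+-y, \tag{3.5}$$
with the initial and boundary conditions of (2.1). The subproblem $(\mathrm{QP}_w)$ is to minimize
$$J_w(v)=\frac\beta2\int_\Omega(y^+(T)-y_\Omega)^2+\int\Big(f_y(y)h+\frac12f_{yy}(y)h^2+\frac\lambda2v^2\Big)-\frac12\langle d''(y)p,h^2\rangle$$
over $V_{ad}$. Its adjoint state $p^+$ solves
$$L^*p^++d'(y)p^++d''(y)p\,h=f_y(y)+f_{yy}(y)h,\qquad p^+(T)=\beta(y^+(T)-y_\Omega). \tag{3.6}$$
Here $d''(y)p\,h$ denotes the functional $\psi\mapsto\langle d''(y)p,h\psi\rangle$. Testing (3.6) with $z_w(u)$ shows that the gradient of $J_w$ is $\lambda v+p^+$.

Since $J_w$ need not be convex, we follow [18] and restrict the subproblem to
$$V_{ad}^\varrho=\{v\in V_{ad}\mid\|v-\bar v\|_\infty\le\varrho\}.$$
The restricted problem is called $(\mathrm{QP}^\varrho_w)$. The *SQP method* takes $v_{n+1}$ as the solution of $(\mathrm{QP}^\varrho_{w_n})$, and $w_{n+1}=(y_{n+1},p_{n+1})$ as the associated state and adjoint state.

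## 4. The linearization error.

In this section and the next, $v\in L^q(Q)$ is arbitrary and $w^+=(y^+,p^+)$ is defined by (3.5), (3.6). We write
$$e^+=y^+-\bar y,\qquad \pi^+=p^+-\bar p,\qquad \varepsilon=|w-\bar w|_W,\qquad \mu=\|v-\bar v\|_q ,$$
so that $h=e^+-e$. Constants do not depend on $w$ or $v$. The following estimate takes the place of the $C^{1,1}$ property of the optimality system used in [18].

**THEOREM 4.1.** *Suppose that (A1)–(A3) and one of (N1), (N2) hold. Then*
$$\|w^+-\bar w\|_W\le c(\mu+\varepsilon),\qquad |w^+-\bar w|_W\le c(\mu+\varepsilon^2). \tag{4.1}$$

For a locally Lipschitz function $\Phi$, define the Newton remainder
$$R[\Phi]=\Phi(\bar y)-\Phi(y)+\Phi'(y)e .$$

**LEMMA 4.2.** *Let $\Phi$ be of class $C^{1,1}$. Then $|R[\Phi]|\le ce^2$ and $|R[\Phi']|\le c|e|$. For every first order derivative $\partial$ in space or time,*
$$\partial R[\Phi]=R[\Phi']\,\partial\bar y+\Phi''(y)\,e\,\partial e\quad\text{a.e. in }Q. \tag{4.2}$$

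*Proof.* The bounds follow from Taylor's formula. The chain rule gives
$$\partial R[\Phi]=\Phi'(\bar y)\partial\bar y-\Phi'(y)\partial y+\Phi''(y)e\,\partial y+\Phi'(y)\partial e.$$
Now insert $\partial y=\partial\bar y+\partial e$. □

Subtracting the optimality system from (3.5), (3.6), we obtain
$$Le^++d'(y)e^+=v-\bar v+R[d_0]+R[d_1], \tag{4.3}$$
$$L^*\pi^++d_0'(y)\pi^++M=S,\qquad \pi^+(T)=\beta e^+(T). \tag{4.4}$$
Here
$$M=d_1'(y)p^++d_1''(y)p\,h-d_1'(\bar y)\bar p$$
contains the rough terms, and
$$S=(f_{yy}(y)-d_0''(y)p)e^+-R[f_y]+\bar pR[d_0']+d_0''(y)\pi e$$
contains the smooth ones. By (3.3),
$$\|R[d_0]\|_\infty\le c\varepsilon^2,\qquad \|S\|_q\le c(\|e^+\|_q+\varepsilon^2). \tag{4.5}$$

For $\tau>0$ put
$$X_\tau=\frac{\eta\,D\bar y}{|D\bar y|^2+\tau}.$$
For a field $U=(U_0,U')$, let $\operatorname{Div}U=\partial_t(t(T-t)U_0)+\operatorname{div}U'$. Since $\partial_\nu\bar y=0$, integration by parts along $X_\tau$ produces no boundary terms. Under either nondegeneracy condition, $X_\tau\cdot D\bar y$ is nonnegative and increases to $1$ a.e. on $G$ as $\tau\downarrow0$.

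*Proof of Theorem 4.1 under (N1).* Here $|R[d_1]|\le ce^2$, so (4.3) gives $\|e^+\|_{Y_q}\le c(\mu+\varepsilon^2)$. Moreover,
$$M=d_1'(y)\pi^++d_1''(y)(pe^+-\pi e)-\bar pR[d_1'].$$
Write $\pi^+=\pi_1+\pi_2$, where
$$L^*\pi_2+d'(y)\pi_2=\bar pR[d_1'],\qquad\pi_2(T)=0.$$
Theorem 2.1(i), applied to $\pi_1-\beta e^+$ and to $\pi_2$, yields $\|\pi_1\|_\infty\le c(\mu+\varepsilon^2)$ and $\|\pi_2\|_\infty\le c\varepsilon$. It remains to show that $\|\pi_2\|_q\le c\varepsilon^2$.

Let $\phi\in L^{q'}(Q)$, and let $\psi\in Y_{q'}$ solve $L\psi+d'(y)\psi=\phi$. Then $\int\pi_2\phi=\int\bar p\psi R[d_1']$. Since $q>2$ and $1/q<2/(N+2)$, we have
$$\|D\psi\|_{q'}+\|\psi\|_{(q/2)'}\le c\|\phi\|_{q'}.$$
By (4.2) and an integration by parts,
$$\int\bar p\psi R[d_1']\,X_\tau\cdot D\bar y=-\int R[d_1]\operatorname{Div}(\bar p\psi X_\tau)-\int\bar p\psi\,d_1''(y)\,e\,X_\tau\cdot De. \tag{4.6}$$

On $G_0$ we have $|X_\tau|\le c/|D\bar y|$ and $|\operatorname{Div}(\bar pX_\tau)|\le\omega/|D\bar y|^2$, uniformly in $\tau$. By Lemma 3.1, the function $\omega$ can be taken in $L^m(Q)$ for all $m<\infty$. Since $q<\gamma$, condition (N1) bounds $\|X_\tau\|_q$ and $\|\operatorname{Div}(\bar pX_\tau)\|_{q/2}$ uniformly in $\tau$.

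By Hölder's inequality, the right hand side of (4.6) is at most $c\varepsilon^2\|\phi\|_{q'}$ in modulus. As $R[d_1']$ vanishes outside $G$, the left hand side tends to $\int\pi_2\phi$ as $\tau\downarrow0$. □

## 5. Lipschitz nonlinearities.

We now prove Theorem 4.1 under (N2). The remainder $R[d_1]$ is then only of first order pointwise. We first show that the state error is nevertheless of second order, including its time derivative.

**LEMMA 5.1.** *We have $\|e^+\|_{Y_q}\le c(\mu+\varepsilon)$ and $\|e^+\|_{W^{1,q}(Q)}\le c(\mu+\varepsilon^2)$.*

*Proof.* The first estimate follows from (4.3) and $|R[d_1]|\le c|e|$.

For the second, let $\Phi$ be a primitive of $d_1$ and put $R=R[\Phi]$. Then $\|R\|_\infty\le c\varepsilon^2$ and $R(0)=0$. Denote by $O(\varepsilon^2)$ any function of $L^q$-norm at most $c\varepsilon^2$. The function $R[d_1]$ vanishes outside $G$, and $\bar y_t$ is bounded by Lemma 3.1 and (2.1). Hence (4.2) and (3.3) give
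$$R[d_1]=\bar X\cdot\nabla R+O(\varepsilon^2),\qquad R_t=\bar y_t\,\bar X\cdot\nabla R+O(\varepsilon^2). \tag{5.1}$$
Let $z\in Y_q$ solve $Lz=\operatorname{div}(R\bar X)$. As $\bar X$ is tangential, Theorem 2.1(ii) gives $\|z\|_\infty+\|\nabla z\|_q\le c\varepsilon^2$.

To estimate $z_t$, take $\phi\in C_c^\infty(Q)$ and solve $L^*\psi=\phi$, $\psi(T)=0$. The function $\psi$ is smooth and vanishes near $t=T$. Thus
$$\int z_t\phi=-\int z\,L^*\psi_t=-\int\psi_t\,Lz=\int R\bar X\cdot\nabla\psi_t=-\int(R\bar X_t+R_t\bar X)\cdot\nabla\psi .$$
Insert the second relation of (5.1). The only term not immediately bounded by $c\varepsilon^2\|\nabla\psi\|_{q'}$ is
$$-\int\bar y_t(\bar X\cdot\nabla R)(\bar X\cdot\nabla\psi)=\int R\operatorname{div}\big(\bar y_t(\bar X\cdot\nabla\psi)\bar X\big).$$
Since $\nabla\bar y_t\in L^q(Q)$, its modulus is at most $c\varepsilon^2\|\psi\|_{W^{2,1}_{q'}}\le c\varepsilon^2\|\phi\|_{q'}$. Hence $\|z_t\|_q\le c\varepsilon^2$.

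Finally, (4.3), (4.5) and (5.1) show that $(L+d'(y))(e^+-z)=v-\bar v+O(\varepsilon^2)$. Theorem 2.1(i) completes the proof. □

For $k\in L^q(Q)$, let $\bar V\cdot\nabla k$ denote the functional $\psi\mapsto-\int k\operatorname{div}(\bar V\psi)$. Its $Z$-norm is at most $c\|k\|_q$. Put
$$g=\pi-\bar V\cdot\nabla e,\qquad g^+=\pi^+-\bar V\cdot\nabla e^+,\qquad k=d_1(y)+d_1'(y)h-d_1(\bar y).$$
The function $k$ is the rough term in the error equation of the state. The next lemma identifies its derivative in the adjoint equation.

**LEMMA 5.2.** *We have*
$$M=\bar V\cdot\nabla k+d_1'(y)g^++E, \tag{5.2}$$
*where $\|E\|_Z\le c(\mu+\varepsilon)$ and $\|E\|_{Z_*}\le c\,\varepsilon(\mu+\varepsilon)$.*

*Proof.* Define $\langle E,\psi\rangle=-\int d_1'(y)\operatorname{div}((V-\bar V)h\psi)$. By (3.4),
$$d_1''(y)p\,h=\bar V\cdot\nabla(d_1'(y)h)-d_1'(y)\bar V\cdot\nabla h+E .$$
Substitute $d_1'(y)h=k+d_1(\bar y)-d_1(y)$. Using the chain rule and $\bar V\cdot\nabla\bar y=\bar p$ on $G$, we get
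$$d_1''(y)p\,h=\bar V\cdot\nabla k+d_1'(\bar y)\bar p-d_1'(y)\bar V\cdot\nabla y^++E .$$
On $G$ we also have $p^+-\bar V\cdot\nabla y^+=g^+$. This proves (5.2).

To estimate $E$, observe that on $G$
$$V-\bar V=\Big(p-\bar p\,\frac{\xi\cdot\nabla y}{\xi\cdot\nabla\bar y}\Big)X=gX .$$
Therefore $E$ is represented by
$$F=-d_1'(y)\,hgX,\qquad F_0=-d_1'(y)\,g\,(X\cdot\nabla h+h\operatorname{div}X),\qquad F_1=-d_1'(y)\,h\,X\cdot\nabla g .$$
We have $\|X\|_\infty+\|\operatorname{div}X\|_q\le c$. By Lemma 5.1, $\|h\|_\infty+\|\nabla h\|_q\le c(\mu+\varepsilon)$. The $Z_*$-estimate now follows from $\|g\|_*\le\varepsilon$. For the $Z$-estimate, include $F_1$ in $F_0$ and use $\|g\|_q+\|\nabla g\|_q\le c\|w-\bar w\|_W\le c$. □

The last ingredient is an identity of Rellich type.

**LEMMA 5.3.** *For $z\in Y_q$ and $\psi\in C^\infty(\overline Q)$ with $\psi(0)=0$,*
$$\mathcal A(\bar V\cdot\nabla z,\psi)+\int Lz\operatorname{div}(\bar V\psi)=\int_\Omega(\bar V\cdot\nabla z)(T)\,\psi(T)+\langle\mathcal Cz,\psi\rangle, \tag{5.3}$$
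*where $\|\mathcal Cz\|_Z\le c\|z\|_{W^{1,q}(Q)}$.*

*Proof.* By density we may take $z$ smooth. Since $\bar V$ is tangential,
$$\int(\bar V\cdot\nabla z)\psi_t=\int_\Omega(\bar V\cdot\nabla z)(T)\psi(T)-\int(\bar V_t\cdot\nabla z)\psi+\int z_t\operatorname{div}(\bar V\psi).$$
Since $\partial_\nu z=0$, the spatial terms on the left of (5.3) add up to the integral of
$$\begin{aligned}&\nabla(\bar V\cdot\nabla z)\cdot\nabla\psi+\nabla z\cdot\nabla\operatorname{div}(\bar V\psi)\\&\qquad=\operatorname{div}\big((\nabla z\cdot\nabla\psi)\bar V\big)+\nabla z^\top(\nabla\bar V+\nabla\bar V^\top)\nabla\psi+\psi\,\nabla z\cdot\nabla\operatorname{div}\bar V .\end{aligned}$$
The divergence integrates to zero. Thus (5.3) holds with
$$\langle\mathcal Cz,\psi\rangle=\int 2z_t\operatorname{div}(\bar V\psi)+\nabla z^\top(\nabla\bar V+\nabla\bar V^\top)\nabla\psi+\psi\,(\nabla\operatorname{div}\bar V-\bar V_t)\cdot\nabla z .$$
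The functions $\bar V$ and $\nabla\bar V$ are bounded, and $\nabla\operatorname{div}\bar V-\bar V_t\in L^q(Q)$. This gives the estimate. □

*Proof of Theorem 4.1 under (N2).* By (4.4) and (5.2),
$$L^*\pi^++d'(y)\pi^+=S-\bar V\cdot\nabla k+d_1'(y)\bar V\cdot\nabla e^+-E .$$
Since $\|k\|_\infty\le c(\mu+\varepsilon)$, the right hand side has $Z$-norm at most $c(\mu+\varepsilon)$. Apply Theorem 2.1(ii) to $\pi^+-\beta e^+$. Together with Lemma 5.1, this proves the first estimate in (4.1).

For the second estimate we eliminate $k$ by means of the equation of state. As $k=d_1'(y)e^+-R[d_1]$, equation (4.3) reads
$$k=-Le^++k_0,\qquad k_0=v-\bar v+R[d_0]-d_0'(y)e^+ ,$$
and $\|k_0\|_q\le c(\mu+\varepsilon^2)$. Insert this, (5.2) and $\pi^+=g^++\bar V\cdot\nabla e^+$ into the weak form of (4.4). The terms containing second derivatives of $e^+$ form exactly the left hand side of (5.3) with $z=e^+$. Consequently
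$$L^*g^++d'(y)g^+=S-d_0'(y)\bar V\cdot\nabla e^+-\bar V\cdot\nabla k_0-E-\mathcal Ce^+,$$
$$g^+(T)=\beta e^+(T)-\bar V(T)\cdot\nabla e^+(T).$$
By (4.5) and Lemmas 5.1–5.3, the right hand side has $Z_*$-norm at most $c(\mu+\varepsilon^2)$. The trace theorem and Lemma 5.1 give the same bound for $e^+(T)$ in $W^{1-1/q,q}(\Omega)$. Lemma 2.2 yields $\|g^+\|_*\le c(\mu+\varepsilon^2)$. With Lemma 5.1, this is the second estimate in (4.1). □

## 6. The linear-quadratic subproblems.

Define the operator $\Lambda_w$ on $L^2(Q)$ by
$$(\Lambda_wu,u')_{L^2}=B_w[z_w(u),z_w(u')].$$
The Hessian of $J_w$ is $\lambda+\Lambda_w$. Although the derivatives of $d$ may be discontinuous, this operator is continuous at $\bar w$.

**LEMMA 6.1.** *If $\|w-\bar w\|_W\to0$, then $\Lambda_w\to\Lambda_{\bar w}$ in the operator norm of $L^2(Q)$.*

*Proof.* Let $\chi\ge0$ be a bounded Borel function on $\mathbb R$ with compact support, and put $\Psi(y)=\int_{-\infty}^y\chi$. Then
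$$\int\chi(y)\,X_\tau\cdot D\bar y=-\int\Psi(y)\operatorname{Div}X_\tau-\int\chi(y)\,X_\tau\cdot De .$$
It follows that
$$\int_G\chi(y)\le c_\tau\big(\|\chi\|_{L^1(\mathbb R)}+\sup\chi\cdot\|e\|_{Y_q}\big)+\sup\chi\int_G\frac{\tau}{|D\bar y|^2+\tau}. \tag{6.1}$$

Let $\phi$ be a bounded Borel function with compact support. Approximate it in $L^1(\mathbb R)$ by a continuous, compactly supported function $\phi_0$ with the same bound. Apply (6.1) to $\chi=|\phi-\phi_0|$, both at $y$ and at $\bar y$. Choosing first $\tau$, then $\phi_0$ and finally $\|e\|_{Y_q}$, we see that $\phi(y)\to\phi(\bar y)$ in $L^1(G)$. We use this with $\phi=d_1''$ under (N1) and with $\phi=d_1'$ under (N2).

Write $\langle d''(y)p,\psi\rangle=\int a_w\psi+b_w\cdot\nabla\psi$. Under (N2), $V\to\bar V$ uniformly and $\operatorname{div}V\to\operatorname{div}\bar V$ in $L^q(Q)$. Hence in both cases
$$d'(y)\to d'(\bar y),\qquad a_w\to a_{\bar w},\qquad b_w\to b_{\bar w}\quad\text{in }L^{N+2}(Q).$$
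Now $Y_2$ embeds into $L^{2(N+2)/N}(Q)$ and into $C([0,T];L^2(\Omega))$. By Hölder's inequality, $z_w\to z_{\bar w}$ as operators from $L^2(Q)$ to $Y_2$, and $B_w\to B_{\bar w}$ as bounded forms on $Y_2$. □

The next lemma adapts the localization argument of [18].

**LEMMA 6.2.** *Suppose that (SSC) holds. There is $\varrho_0>0$ with the following property. If $0<\varrho\le\varrho_0$ and $\|w-\bar w\|_W$ is sufficiently small, depending on $\varrho$, then $(\mathrm{QP}^\varrho_w)$ has a unique solution $v^+$. This solution satisfies the optimality system of $(\mathrm{QP}_w)$, and*
$$\|v^+-\bar v\|_q\le c\varepsilon^2,\qquad\|v^+-\bar v\|_\infty\le c\varepsilon, \tag{6.2}$$
*with $c$ independent of $\varrho$.*

*Proof.* Let $\pi^0$ be the adjoint error $\pi^+$ belonging to $v=\bar v$. The adjoint error belonging to $v=\bar v+u$ is then $\pi^0+\Lambda_wu$. Theorem 4.1 holds for all $u\in L^q(Q)$, so by scaling $u$ we obtain
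$$\|\pi^0\|_q\le c\varepsilon^2,\qquad\|\pi^0\|_\infty\le c\varepsilon,\qquad\|\Lambda_wu\|_\infty\le c\|u\|_q\le c_1\|u\|_\infty . \tag{6.3}$$

Put $\varrho_0=\sigma/(4\lambda+4c_1)$, and let $w$ be so close to $\bar w$ that $\|\pi^0\|_\infty\le\sigma/4$. On $V_{ad}^\varrho$, the gradient of $J_w$ then differs from $\lambda\bar v+\bar p$ by at most $\sigma/2$. On $Q(\sigma)$ it is therefore positive where $\bar v=v_a$ and negative where $\bar v=v_b$. Hence resetting $v\in V_{ad}^\varrho$ to $\bar v$ on $Q(\sigma)$ strictly decreases $J_w$, unless $v$ already belongs to
$$\widehat V_{ad}=\{v\in V_{ad}\mid v=\bar v\text{ on }Q(\sigma)\}.$$

By (SSC) and Lemma 6.1, $J_w$ is uniformly convex on $\widehat V_{ad}$ with modulus $\delta/2$, if $w$ is close to $\bar w$. Let $v^+=\bar v+u$ be its unique minimizer on this set. Adding the variational inequalities for $v^+$ and $\bar v$ gives
$$\frac\delta2\|u\|_2^2\le(\lambda u+\Lambda_wu,u)_{L^2}\le-(\pi^0,u)_{L^2}.$$
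Hence $\|u\|_2\le c\varepsilon^2$.

Outside $Q(\sigma)$ we have $v^+=\operatorname{Proj}_{[v_a,v_b]}(-p^+/\lambda)$. Thus
$$\lambda|u|\le|\pi^0|+|\Lambda_wu|\quad\text{a.e. in }Q. \tag{6.4}$$
By interpolation and (6.3),
$$\|\Lambda_wu\|_q\le\|\Lambda_wu\|_2^{2/q}\|\Lambda_wu\|_\infty^{1-2/q}\le c\|u\|_2^{2/q}\|u\|_q^{1-2/q}.$$
Young's inequality and (6.4) now give the first estimate in (6.2). The second follows from (6.3) and (6.4).

For small $\varepsilon$, the control $v^+$ therefore lies in $V_{ad}^\varrho$, and it is the unique minimizer there. The sign of the gradient on $Q(\sigma)$ extends its variational inequality from $\widehat V_{ad}$ to $V_{ad}$. □

We can now state the main result.

**THEOREM 6.3.** *Suppose that (A1)–(A3) hold, and that the reference solution satisfies (SSC) and one of (N1), (N2). Then there are $\varrho_0>0$ and $c_{\mathcal N}>0$, and for every $\varrho\in(0,\varrho_0]$ a radius $r_{\mathcal N}>0$, with the following property. For every $w_1\in\bar w+W$ with $\|w_1-\bar w\|_W\le r_{\mathcal N}$, the SQP method generates a unique sequence. This sequence converges to the reference solution, and for all $n\ge1$*
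$$|w_{n+1}-\bar w|_W+\|v_{n+1}-\bar v\|_q\le c_{\mathcal N}\,|w_n-\bar w|_W^2, \tag{6.5}$$
$$\|w_{n+1}-\bar w\|_W+\|v_{n+1}-\bar v\|_\infty\le c_{\mathcal N}\,|w_n-\bar w|_W. \tag{6.6}$$
*In particular, states, adjoint states and controls converge r-quadratically in $L^\infty(Q)$.*

*Proof.* Let $\varrho_2\le\varrho_1$ be such that Lemma 6.2 applies whenever $\|w_n-\bar w\|_W\le\varrho_2$. For such $w_n$ the next iterate exists and is unique. Estimate (6.2) and Theorem 4.1, with $\mu\le c\varepsilon^2$, give (6.5) and (6.6).

By (3.3), we can choose $r_{\mathcal N}\le\varrho_2$ so small that $c_{\mathcal N}|w_1-\bar w|_W\le\min\{1/2,\varrho_2\}$. By induction, (6.5) at least halves $|w_n-\bar w|_W$ in each step, and (6.6) keeps $\|w_{n+1}-\bar w\|_W\le\varrho_2$. □

## 7. A degenerate state.

If the reference state is constant, no averaging takes place. The following example shows that $C^{2,1}$ cannot then be weakened to any class $C^{2,\alpha}$ with $\alpha<1$. Let $0<\alpha<1$, and choose
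$$T=\lambda=\beta=1,\quad f=0,\quad y_0=0,\quad y_\Omega=1,\quad s=-1,\quad [v_a,v_b]=[0,2],\quad d(y)=\frac{|y|^{1+\alpha}y}{2+\alpha}.$$
Then $\bar y=0$, $\bar p=-1$, $\bar v=1$ solve the optimality system. Condition (SSC) holds because $B_{\bar w}[z,z]=\int_\Omega z(1)^2$.

**PROPOSITION 7.1.** *There are constants $0<c<C$ such that, for all small $\kappa>0$, the SQP iterates starting from $y_1=\kappa t$, $p_1=-1$ satisfy*
$$c\,\|y_n\|_\infty^{1+\alpha}\le\|y_{n+1}\|_\infty\le C\,\|y_n\|_\infty^{1+\alpha}\qquad\text{for all }n\ge1.$$

*Proof.* Let $w$ be independent of $x$ and uniformly close to $\bar w$. Put $m=\|y\|_\infty$. The functional $J_w$ is uniformly convex on $L^2(Q)$. Its unconstrained minimizer $v^+=-p^+$ is independent of $x$. Equations (3.5) and (3.6) become
$$\dot y^++\pi^+=-d'(y)y^++O(m^{2+\alpha}),$$
$$\dot\pi^+=\alpha|y|^{1+\alpha}+d'(y)\pi^++d''(y)p\,y^+-(1+\alpha)|y|^{1+\alpha}\pi,$$
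with $y^+(0)=0$ and $\pi^+(1)=y^+(1)$.

The coefficients $d'(y)$ and $d''(y)$ are $O(m^\alpha)$. So this system is a small perturbation of the uniquely solvable problem
$$-\ddot z=\alpha|y|^{1+\alpha},\qquad z(0)=0,\qquad \dot z(1)+z(1)=0.$$
Consequently
$$\|y^+\|_\infty+\|\pi^+\|_\infty\le Cm^{1+\alpha},\qquad\|y^+-z\|_\infty\le Cm^{1+\alpha}(m^\alpha+\|\pi\|_\infty). \tag{7.1}$$
In particular, the constraints are inactive, and the iterates stay close to $\bar w$.

The function $z$ is concave, and $2z(1)=\alpha\int_0^1t|y|^{1+\alpha}dt$. Hence $z\ge0$ and $\int_0^1z\,dt\ge\frac12\|z\|_\infty$.

Suppose that $\int_0^1|y|\,dt\ge m/4$, as is true for $y_1$. Then $|y|\ge m/8$ on a set of measure at least $1/8$, and so $z(1)\ge2c\,m^{1+\alpha}$ with some $c>0$. For small $\kappa$, estimate (7.1) now gives $\|y^+\|_\infty\ge c\,m^{1+\alpha}$ and $\int_0^1|y^+|\,dt\ge\frac14\|y^+\|_\infty$. The assertion follows by induction. □

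**Remark:** In this example $K=\{0\}$. The same nonlinearity gives quadratic convergence at every reference solution satisfying (SSC) and (N1) or (N2). We leave open the order for Lipschitz $d$ when a value in $K$ is attained at a spatial critical point of the state.
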